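\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\as}{\mathrel{:\!\cdot}}
\newcommand{\Jus}{\mathit{Jus}}
\newcommand{\st}{{\vdash}}
\newcommand{\dm}{{\diamond}}
\newcommand{\bl}{{\ast}}
\newcommand{\ci}{{\circ}}
\newcommand{\na}{{\natural}}

\title{Undecidability of Analogical Equations in Free Semigroups of Large Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Solving an analogical equation $a:b::c:x$ means finding an object which is to $c$ what $b$ is to $a$. Anti\'c has given such equations a meaning in every algebra and has asked for algorithms that solve them, in particular over words. This paper shows that for non-empty words under concatenation, without constants, there is in general no such algorithm. Over every sufficiently large finite alphabet there are fixed words $a$ and $b$ such that the set of all $c$ for which $a:b::c:x$ is solvable is $\Sigma^0_1$-complete, although each proposed solution can be checked effectively. If all words are available as constants, the solutions of these equations are computable. Two small extensions of the equations, however, are undecidable for every choice of constants: one unknown occurring twice in context over $26$ letters, and several unknowns over two letters.
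\end{abstract}

\maketitle

\section{Introduction}

Much of the use of analogy in artificial intelligence comes down to completing a statement `$a$ is to $b$ what $c$ is to $x$'. Anti\'c \cite{Antic22} defines the solutions of such an equation in an arbitrary algebra. A pair of elements is described by the rewrite rules, called justifications, which transform one element into the other, and two pairs are in proportion if they share a maximal set of justifications. He singles out the computation of solutions as the main practical task left open by his theory, and he expresses the hope that automata and logics on words will lead to algorithms in the word domain \cite[\S8.3]{Antic22}.

This paper shows that the task is impossible in the word algebra of his first example, the free semigroup $(\Sigma^+,\cdot)$, once the alphabet is large enough. Two small examples show where the difficulty comes from.

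\begin{example}\label{exa:positive}
Over $\Sigma=\{0,1,2\}$, consider the equation
\[
0:01::2:x.
\]
The only justification transforming $01$ into $0$ is $z_1z_2\to z_1$, so a solution has to begin with $2$. No justification transforms $0$ into $01$, since a rule cannot create a letter, so a solution has to contain a letter other than $2$. Every word with these two properties is a solution. Thus an equation can prescribe some parts of $x$ and leave room of unbounded length elsewhere.
\end{example}

\begin{example}\label{exa:negative}
The equation
\[
01:0122::0:x
\]
has the solution $011$, justified by $z_1z_2z_2\to z_1$. The same rule transforms $01111$ into $0$, and yet $01111$ is not a solution. The morphism $0\mapsto0$, $1\mapsto11$, $2\mapsto1$ sends $0122$ to $01111$ and $01$ to $011$, which makes $011$ a strictly better partner of $01111$ than $0$ is. Thus maximality can impose a \emph{negative} condition: $x$ must not be a morphic image of $b$.
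\end{example}

We combine these two effects to make $x$ spell out a halting computation. Our Undecidability Theorem~\ref{thm:main} states that, over every sufficiently large finite alphabet, the solvability of $a:b::c:x$ in $(\Sigma^+,\cdot)$ is $\Sigma^0_1$-complete, even for fixed $a$ and $b$. Consequently, the length of a shortest solution has no computable bound (Corollary~\ref{cor:length}). The theorem concerns the equations of \cite{Antic22} in their original form, with three given words and a single occurrence of the unknown. It holds in an algebra where the proportion relation itself is decidable, and where ordinary equations in any number of unknowns are decidable as well \cite{Makanin77}.

The construction uses that $b$ contains a letter missing from $a$, and that the algebra has no constants. If all letters of $b$ occur in $a$, or if all words are constants, then there are finitely many solutions and they can be computed (Proposition~\ref{prop:decidable}). It is therefore natural to ask whether constants also make the more general equations of \cite[\S8.1]{Antic22} decidable, in which unknowns may occur inside terms. They do not. For every set of constants, solvability is undecidable over $26$ letters for equations $a:pxp'::c:qxq'$ with a single unknown $x$ (Theorem~\ref{thm:twice}), and over two letters for a single equation with several unknowns (Theorem~\ref{thm:binary}).

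Our encoding of computations builds on ideas from the theory of pattern languages, which are credited in Section~\ref{sec:related}.

\section{Preliminaries}

\subsection{Words and Patterns}

Throughout, $\Sigma$ is a finite alphabet, $\Sigma^+$ is the set of non-empty words over $\Sigma$, and $\Sigma^*:=\Sigma^+\cup\{\varepsilon\}$. A \emph{factor} is a contiguous subword, and an \emph{$n$-th power} is a word $w^n$ with $w\neq\varepsilon$. We write $\theta_n$ for the prefix of length $n$ of the Thue--Morse word over $\{0,1\}$. No $\theta_n$ has a third power as a factor. A non-empty word is \emph{primitive} iff it is not an $n$-th power for any $n\geq2$. The words commuting with a primitive word are exactly its powers. For both facts see \cite{Lothaire83}.

A \emph{pattern} is a word consisting of letters and variables. An \emph{assignment} $e$ maps variables to \emph{non-empty} words, and $e(\varphi)$ is then called an \emph{instance} of the pattern $\varphi$. A word \emph{avoids} a set of patterns iff none of its factors is an instance of one of them.

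\subsection{Analogical Proportions}

We recall the definitions of \cite[\S3]{Antic22} for the algebra $(\Sigma^+,\cdot,K)$, where $K\subseteq\Sigma^+$ is the set of constants. For $K=\emptyset$ we write $(\Sigma^+,\cdot)$. Up to associativity, a \emph{term} is a non-empty sequence of variables and constants. A \emph{justification} is a pair of terms $s\to t$ such that all variables of $t$ occur in $s$. Put
\[
\Jus(a,b):=\{s\to t\mid e(s)=a\text{ and }e(t)=b\text{ for some assignment }e\}.
\]

The general definition disregards \emph{trivial} justifications, which belong to every set $\Jus(a,b)$. There are none in our algebras: given $s\to t$ and $a$, the variables of $s$ can be assigned in only finitely many ways with $e(s)=a$, so only finitely many $b$ are justified. The definition therefore takes the following form.

\begin{definition}\label{def:proportion}
The \emph{arrow proportion} $a\to b\as c\to d$ holds iff
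\begin{enumerate}[label=(\roman*)]
\item $\Jus(a,b)=\Jus(c,d)=\emptyset$, or
\item $\Jus(a,b)\cap\Jus(c,d)$ is non-empty and is not properly contained in $\Jus(a,b)\cap\Jus(c,d')$ for any $d'\in\Sigma^+$.
\end{enumerate}
The \emph{analogical proportion} $a:b::c:d$ holds iff the four arrow proportions
\[
a\to b\as c\to d,\qquad c\to d\as a\to b,\qquad b\to a\as d\to c,\qquad d\to c\as b\to a
\]
hold. In this case $d$ is a \emph{solution} of the \emph{analogical equation} $a:b::c:x$.
\end{definition}

\section{Word Proportions}

We begin with three basic tools. The second is the method of characteristic justifications \cite[\S4.1]{Antic22}, and the third is an instance of the Homomorphism Lemma of \cite{Antic24}.

\begin{fact}\label{fact:tools}\leavevmode
\begin{enumerate}
\item If every letter of $b$ occurs in $a$, then $\Jus(a,b)\neq\emptyset$. For $K=\emptyset$ the converse holds.
\item Let $s\to t\in\Jus(a,b)\cap\Jus(c,d)$. If $e(s)=c$ implies $e(t)=d$ for every assignment $e$, then $a\to b\as c\to d$ holds.
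\item If $K=\emptyset$ and $H:\Sigma^+\to\Sigma^+$ is a morphism, then $\Jus(a,b)\subseteq\Jus(H(a),H(b))$.
\end{enumerate}
\end{fact}
\begin{proof}
(1) Read the letters of $a\to b$ as variables. The converse holds because the variables of $t$ occur in $s$. (2) The rule $s\to t$ lies in no $\Jus(c,d')$ with $d'\neq d$. (3) Compose the assignment with $H$.
\end{proof}

\begin{proposition}\label{prop:decidable}
Let $K=\emptyset$ or $K=\Sigma^+$.
\begin{enumerate}
\item It is decidable whether $a:b::c:d$ holds in $(\Sigma^+,\cdot,K)$.
\item If $K=\Sigma^+$, or if every letter of $b$ occurs in $a$, then every solution of $a:b::c:x$ has length at most $|b||c|$. Hence all solutions can be computed.
\end{enumerate}
\end{proposition}
\begin{proof}
Write constants as products of letters. Every $s\to t\in\Jus(a,b)$ then satisfies $|s|\leq|a|$ and $|t|\leq|b|$. So $\Jus(a,b)$ is finite up to renaming, and it can be computed. If such a rule lies in $\Jus(c,d')$, then every symbol of $t$ stands for at most $|c|$ letters, and $|d'|\leq|b||c|$. Only these finitely many $d'$ matter in Definition~\ref{def:proportion}, which proves (1). Under the assumptions of (2) we have $\Jus(a,b)\neq\emptyset$, so every solution $d$ satisfies $\Jus(a,b)\cap\Jus(c,d)\neq\emptyset$.
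\end{proof}

\section{Undecidability Theorem}

This section deals with the case which Proposition~\ref{prop:decidable} leaves open. The algebra is $(\Sigma^+,\cdot)$ throughout.

\begin{theorem}[Undecidability Theorem]\label{thm:main}
For every sufficiently large finite alphabet $\Sigma$ there are words $a,b\in\Sigma^+$ such that
\[
\{c\in\Sigma^+\mid a:b::c:x\text{ has a solution in }(\Sigma^+,\cdot)\}
\]
is $\Sigma^0_1$-complete under many-one reductions.
\end{theorem}

We first describe halting computations by forbidden patterns. We then merge all these patterns into a single word $b$, which looks up their letters in a table. As in Example~\ref{exa:positive}, the words $a$ and $c$ force the table to be part of $x$. As in Example~\ref{exa:negative}, maximality then excludes every $x$ which contains an erroneous computation. Finally, we have to show that some $x$ containing a correct computation satisfies all four arrow proportions.

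\subsection{Counter Machines}

We use two-counter machines which exchange their counters after every step. There is a finite set $Q$ of states, with an initial state $q_0$ and a halting state $h\neq q_0$. A configuration is a triple $(q,m,m')$ with $m,m'\geq1$. For $q\neq h$ there is exactly one step
\[
(q,m,m')\Rightarrow(q',m',m+\Delta),
\]
where $q'\in Q$ and $\Delta\in\{-1,0,1\}$ depend only on $q$ and on whether $m=1$, and where $\Delta\geq0$ if $m=1$. Such a machine simulates an ordinary two-counter machine: it adds one to both counters, remembers in its state which counter comes first, and makes an idle step whenever the other one is needed. By Minsky's theorem \cite[\S14.1]{Minsky67}, we can therefore fix a machine $\mathcal C$ for which the set of all $m\geq1$ such that $\mathcal C$ reaches $h$ from $(q_0,m,1)$ is $\Sigma^0_1$-complete. For such $m$ we say that $\mathcal C$ \emph{halts on $m$}.

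\begin{notation}
We assume that $\Sigma$ contains, as distinct letters, the \emph{digits} $0$ and $1$, the states of $\mathcal C$, and the seven symbols
\[
\st\qquad\dm\qquad\na\qquad\bl\qquad\ci\qquad\#\qquad\$.
\]
Put $I_m:=q_0\theta_mq_0\theta_1q_0$. If $\mathcal C$ halts on $m$, with run $(q_i,m_i,m_{i+1})_{0\leq i\leq n}$, put
\[
R_m:=I_m\,\theta_{m_2}q_1\,\theta_{m_3}q_2\cdots\theta_{m_{n+1}}q_n,
\]
and call $\theta_j$ a \emph{ruler for $m$} iff $j\geq m_i$ for all $i$.
\end{notation}

A \emph{window} is a word $p\,w_1\,p'\,w_2\,q\,w_3\,q'$ with states $p,p',q,q'$ and \emph{blocks} $w_1,w_2,w_3\in\{0,1\}^+$. It is \emph{correct} iff $(q,|w_1|,|w_2|)\Rightarrow(q',|w_2|,|w_3|)$. All windows occurring in $R_m$ are correct.

\subsection{Tests}

A \emph{test} is a pair of patterns $(\alpha,\beta)$. It \emph{rejects} a pair $(L,R)\in\Sigma^*\times\Sigma^*$ iff some substitution of \emph{possibly empty} words for the variables turns $\alpha$ into $L$ and $\beta$ into a prefix of $R$. The word $R$ is meant to contain a run, and $L$ a ruler against which its blocks are measured.

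\begin{definition}
The \emph{tests for $m$} are the following, where $\ell$ ranges over $\Sigma$, $\delta,\delta'$ over the digits, and $p,p',q,q'$ over $Q$.
\begin{enumerate}[label=(T\arabic*)]
\item $(z_1,\;w\ell)$, where $w$ is a proper, possibly empty, prefix of $I_m$, and $w\ell$ is not a prefix of $I_m$.
\item $(z_1,\;z_2q\ell)$, where $q\neq h$ and $\ell$ is not a digit; and $(z_1,\;z_2\delta\ell)$, where $\ell$ is neither a digit nor a state.
\item $(z_1,\;z_3qz_1\delta)$; and $(z_1\ell z_2,\;z_3qz_1\delta)$, where $\ell\neq\delta$.
\item For each $i=1,2,3$, choose independently a pattern $\gamma_i$ of the form $\varepsilon$, $\delta$, or $\delta\delta'z_i$, with $\gamma_1\neq\varepsilon$, and put $G_i:=\gamma_1\cdots\gamma_i$. For each permutation $(i_1,i_2,i_3)$ of $(1,2,3)$, take the test
\[
(G_3z_4,\;z_5W),\qquad W:=p\,G_{i_1}\,p'\,G_{i_2}\,q\,G_{i_3}\,q',
\]
provided that deleting the variables from $W$ gives an incorrect window.
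\end{enumerate}
\end{definition}

In (T4), all windows obtained from a given $W$ by substituting words in $\{0,1\}^*$ are correct, or all are incorrect. Indeed, apart from the states, correctness depends only on whether $|w_1|=1$ and on which of the values $-1,0,1$, if any, is taken by $|w_3|-|w_1|$. Both numbers are, up to sign, lengths of products of consecutive $\gamma_i$, and a product containing a variable has length at least $2$ under every substitution.

\begin{lemma}\label{lem:tests}\leavevmode
\begin{enumerate}
\item If $R$ ends with $\bl$ and no test for $m$ rejects $(L,R)$, then $\mathcal C$ halts on $m$.
\item If $\mathcal C$ halts on $m$, $\lambda$ is a ruler for $m$, and $J\in\{\bl,\ci,\na\}^*$, then no test for $m$ rejects $(\lambda\na,R_mJ)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Since $\bl$ does not occur in $I_m$, the tests (T1) ensure that $R$ begins with $I_m$. By (T2), it continues with non-empty blocks of digits and single states in alternation until $h$ appears. This must happen, as $R$ ends with $\bl$. Each block up to this point is a prefix of $L$. Otherwise a test (T3) would reject, with $z_1$ the longest common prefix of the block and $L$.

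The three blocks of any window up to the first $h$ are thus non-empty prefixes of $L$. Ordered by length, they arise from $G_1,G_2,G_3$ by substituting words in $\{0,1\}^*$, for suitable $\gamma_1,\gamma_2,\gamma_3$. By (T4), the window is correct. By induction, $R$ spells out the run from $(q_0,m,1)$, and this run reaches $h$.

(2) This is clear for (T1) and (T2). Suppose that a test (T3) rejects, and let $w$ be the value of $z_1$. The factor $qw\delta$ ends with a digit, so it lies in $R_m$ and contains no $\na$. As $w$ is a prefix of $\lambda\na$, it consists of digits. Hence $w\delta$ is a prefix of a block of $R_m$, and therefore of $\lambda$. This contradicts the first component of either test.

Suppose that a test (T4) rejects. The value of $W$ lies in $R_m$, so the value of $G_3$ again consists of digits. Then the value of $W$ is an incorrect window in $R_m$, which is impossible.
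\end{proof}

\subsection{Forbidden Patterns}

By Fact~\ref{fact:tools}(1), a solution of our equation will have to contain a letter missing from $c$. This letter will be $\na$. Since the forbidden patterns are going to be stored in $c$, they must not mention $\na$, and so they identify it by elimination.

\begin{definition}
The finite set $F_m$ consists of the words $\st\ell$ and $\dm\ell$, for all letters $\ell\neq\na$, and of all patterns obtained as follows. Take a test $(\alpha,\beta)$ for $m$, form
\[
\st\,\na\,\alpha\,\dm\,\na\,\beta,
\]
delete all occurrences of any chosen set of variables, and then replace every $\na$ by a new variable $z_0$.
\end{definition}

By inspection, every pattern in $F_m$ has at most $13$ occurrences of variables, no occurrence of $\na$, and at most one occurrence of a letter from $\{\#,\$\}$.

\begin{lemma}\label{lem:patterns}\leavevmode
\begin{enumerate}
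\item If $\mathcal C$ does not halt on $m$, then no word $\st w\dm w'\bl$ with $w,w'\in\Sigma^*$ avoids $F_m$.
\item If $\mathcal C$ halts on $m$, $\lambda$ is a ruler for $m$, and $J,J'\in\{\bl,\ci,\na\}^*$, then $J'\st\na\lambda\na\dm\na R_mJ$ avoids $F_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If the word has none of the factors $\st\ell$ and $\dm\ell$ with $\ell\neq\na$, then it equals $\st\na L\dm\na R$, where $R$ ends with $\bl$. By Lemma~\ref{lem:tests}, some test rejects $(L,R)$. Delete the variables which receive the empty word, and assign $\na$ to $z_0$.

(2) The letters $\st$ and $\dm$ occur once each, and both are followed by $\na$. In an instance of one of the remaining patterns, the value of $z_0$ follows both $\st$ and $\dm$. Since $\lambda$ begins with a digit and $R_m$ with a state, this value is $\na$. The underlying test would then reject $(\lambda\na,R_mJ)$, contrary to Lemma~\ref{lem:tests}.
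\end{proof}

\subsection{The Equation}

The \emph{shape} of a pattern is obtained by replacing each maximal factor of letters by a new variable of its own, called a \emph{parameter}. Up to renaming, patterns with at most $13$ occurrences of variables have only finitely many shapes, and these do not depend on $\Sigma$ or $m$. List them as $P_1,\ldots,P_\mu$ with pairwise disjoint sets of variables, and let $k_1,\ldots,k_r$ be all their parameters. With new variables $f_0,\ldots,f_\mu$, put
\[
P:=f_0P_1f_1\cdots P_\mu f_\mu\qquad\text{and}\qquad M:=|P|.
\]

The \emph{row} of a pattern $\varphi\in F_m$ of shape $P_j$ is the word
\[
\rho(\varphi):=\#\kappa_1\#\kappa_2\cdots\#\kappa_r\#,
\]
where $\kappa_i$ is the factor of $\varphi$ replaced by $k_i$ if $k_i$ belongs to $P_j$, and $\kappa_i:=\bl$ otherwise. For $F_m=\{\varphi_1,\ldots,\varphi_n\}$, the \emph{table} is
\[
T_m:=\$\,\rho(\varphi_1)\,\$\,\theta_1\,\$\,\rho(\varphi_2)\,\$\,\theta_2\,\$\cdots\$\,\rho(\varphi_n)\,\$\,\theta_n\,\$.
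\]
A \emph{segment} is the word between two consecutive occurrences of $\$$ in $T_m$. A row contains at most one $\$$, so it gives rise to one or two segments, each of which contains $\#$.

Let $N\geq2$ be a constant, to be fixed in Lemma~\ref{lem:powers}. With new variables $u,v,y,f,g,\sigma,\pi$, define the terms
\begin{align*}
s&:=u\,\sigma\,f\,\sigma\,y\,\sigma\;P\;\pi^N\sigma\,\pi^N\;g\;\sigma\,\pi k_1\pi k_2\cdots\pi k_r\pi\,\sigma\;v,\\
t&:=y^N\,u\,y^N\,v\,y^N.
\end{align*}
Let $\hat s$ and $\hat t$ arise from $s$ and $t$ by replacing $y$ by a product $y_1y_2$ of two new variables. The number of distinct variables in $\hat s$ is an absolute constant. We require $|\Sigma|$ to be at least this constant, and we identify these variables with distinct letters of $\Sigma$ in an arbitrary way. The words of our equation are
\[
a:=\hat t,\qquad b:=\hat s,\qquad c_m:=\dm^N\,U\,\dm^N\,V_m\,\dm^N,
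\]
where
\[
U:=\bl\,\$\,\bl\,\$\,\bl\bl\,\$\;\bl^M\,\st\qquad\text{and}\qquad V_m:=\bl^{M+1}\;\#^N\,\$\,\#^N\;\bl\,T_m\,\bl.
\]
If $\mathcal C$ halts on $m$ and $\lambda$ is a ruler for $m$, the intended solution is
\[
d_{m,\lambda}:=U\;\na\,\lambda\,\na\,\dm\,\na\;R_m\bl^{M-1}\;\ci^N\na\,\ci^N\;\bl\;\na\,(\ci\bl)^r\ci\,\na\;V_m.
\]

\begin{lemma}[Power Lemma]\label{lem:powers}
The number $N$ can be chosen independently of $m$ and $\lambda$ so that the following hold.
\begin{enumerate}
\item Neither $U$ nor $V_m$ has the factor $\dm^N$.
\item The only occurrences of $N$-th powers in $d_{m,\lambda}$ are the two displayed factors $\ci^N$ and the two displayed factors $\#^N$ of $V_m$.
\item The only occurrences of $N$-th powers in $b$ are the two displayed factors $\pi^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a set of words \emph{tame} iff, for some $n$, none of its words has an $n$-th power as a factor. If $w^n$ occurs in a product of $j$ words, then one of them contains at least $(n-j+1)/j$ consecutive copies of $w$ from this occurrence. Hence the products of boundedly many words from a tame set form a tame set. In particular, the set of all rows, for all $m$, is tame, because a row is a product of boundedly many letters and words $\theta_j$.

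The words $R_m$ form a tame set. Suppose that $w^4$ occurs in $R_m$. Blocks contain no third power, so $w$ contains a state. Then $w^3$ contains a factor $p\,w_1\,p'\,w_2\,q$ with three states and two blocks, and this factor occurs again $|w|$ letters later. The configuration $(q,|w_1|,|w_2|)$ thus occurs twice in a deterministic halting run, which is impossible.

The words $T_m$ form a tame set. If $w$ does not contain $\$$, then a power of $w$ in $T_m$ lies within a row or within some $\theta_j$. If $w$ contains $\$$ and $w^5$ occurs in $T_m$, then $w^4$ contains three consecutive segments with their delimiters, one of which is some $\theta_j$. So $\$\theta_j\$$ occurs twice in $T_m$. This is impossible, since every other segment contains $\#$ or has a different length.

Now (1) holds for all large $N$. Moreover,
\[
d_{m,\lambda}=X_1\,\ci^N\,X_2\,\ci^N\,X_3\,\#^N\,X_4\,\#^N\,X_5,
\]
where the $X_i$ come from a tame set which does not depend on $N$. An occurrence of $w^N$ has at least $(N-8)/9$ consecutive copies of $w$ in one of these nine factors. For large $N$, that factor must be $\ci^N$ or $\#^N$. It is a maximal repetition of a single letter in $d_{m,\lambda}$, so the occurrence of $w^N$ coincides with it. This proves (2), and the same argument proves (3).
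\end{proof}

\subsection{From Solutions to Runs}

\begin{lemma}[Forcing Lemma]\label{lem:forcing}\leavevmode
\begin{enumerate}
\item If $Y^NXY^NX'Y^N=c_m$ with $X,X',Y\in\Sigma^+$, then $Y=\dm$, $X=U$, and $X'=V_m$. In particular, $c_m$ is not an instance of $\hat t$.
\item If $\Jus(b,a)\cap\Jus(d,c_m)\neq\emptyset$, then $d=Uw\dm w'V_m$ for some $w,w'\in\Sigma^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The words $U$ and $V_m$ neither begin nor end with $\dm$. So $\dm^N$ occurs exactly three times in $c_m$, by Lemma~\ref{lem:powers}. If $|Y|\geq N$, then $Y$ begins with $\dm^N$, which gives at least $3N$ occurrences. Hence $|Y|<N$, so $Y$ is a power of $\dm$, and $Y=\dm$ because $Y^N$ is a prefix of $c_m$. This determines $X$ and $X'$. An instance of $\hat t$ would require $|Y|\geq2$.

(2) Let $s'\to t'$ be a common justification, with
\[
e(s')=b,\qquad e(t')=a,\qquad e'(s')=d,\qquad e'(t')=c_m.
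\]
For every variable $z$ of $t'$, the word $e(z)$ is a factor of both $a$ and $b$. It is therefore one of $u,v,y_1,y_2,y_1y_2$. Each of the letters $u,v,y_1,y_2$ occurs exactly once in $b$, so it lies in the value of exactly one variable of $s'$. Consequently, there are variables $z_u,z_v$ and a product $\eta$ of one or two variables such that
\[
t'=\eta^Nz_u\,\eta^Nz_v\,\eta^N\qquad\text{and}\qquad s'=z_u\cdots\eta\cdots z_v.
\]
By (1), we have $e'(\eta)=\dm$, $e'(z_u)=U$, and $e'(z_v)=V_m$.
\end{proof}

\begin{proposition}\label{prop:sound}
If $\mathcal C$ does not halt on $m$, then $b\to a\as d\to c_m$ fails for every $d\in\Sigma^+$. Hence $a:b::c_m:x$ has no solution.
\end{proposition}
\begin{proof}
Suppose that the arrow proportion holds. Since $\hat s\to\hat t\in\Jus(b,a)$, it holds by clause (ii) of Definition~\ref{def:proportion}. By the Forcing Lemma~\ref{lem:forcing},
\[
d=\bl\,\$\,\bl\,\$\,\bl\bl\,\$\;\;\bl^M\,Z\,\bl^M\;\;\#^N\,\$\,\#^N\;\;\bl\,T_m\,\bl,\qquad\text{where }Z=\st w\dm w'\bl.
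\]
By Lemma~\ref{lem:patterns}, some factor of $Z$ is an instance of a pattern $\varphi\in F_m$, say of shape $P_j$. We construct an assignment $H$ with $H(\hat s)=d$ in three steps.
\begin{enumerate}
\item Send $u,f,y_1,y_2$ to $\bl$, send $\sigma$ to $\$$, and send $\pi$ to $\#$.
\item Send $P_j$ to the given instance of $\varphi$, with each parameter going to the factor of $\varphi$ which it replaced. Send all other variables of $P$, except $f_{j-1}$ and $f_j$, to $\bl$. Fewer than $M$ symbols of $P$ precede $f_{j-1}$, and fewer than $M$ follow $f_j$. So these two variables can be given non-empty values with $H(P)=\bl^MZ\bl^M$.
\item We now have $H(\sigma\pi k_1\cdots\pi k_r\pi\sigma)=\$\rho(\varphi)\$$. This is a factor of $T_m$. Send $g$ and $v$ to the non-empty parts of $\bl T_m\bl$ before and after it.
\end{enumerate}
Extend $H$ to a morphism $\Sigma^+\to\Sigma^+$. Then $H(b)=d$, and Fact~\ref{fact:tools}(3) gives
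\[
\Jus(b,a)\cap\Jus(d,H(a))=\Jus(b,a).
\]
This set properly contains $\Jus(b,a)\cap\Jus(d,c_m)$, because $\hat s\to\hat t\notin\Jus(d,c_m)$ by Lemma~\ref{lem:forcing}(1). This contradicts maximality.
\end{proof}

\subsection{From Runs to Solutions}

\begin{proposition}\label{prop:complete}
If $\mathcal C$ halts on $m$, then $a:b::c_m:d_{m,\lambda}$ holds for every ruler $\lambda$ for $m$.
\end{proposition}
\begin{proof}
Write $c:=c_m$ and $d:=d_{m,\lambda}$. The letter $\sigma$ occurs in $b$ but not in $a$, and $\na$ occurs in $d$ but not in $c$. Hence $\Jus(a,b)=\Jus(c,d)=\emptyset$, which proves $a\to b\as c\to d$ and $c\to d\as a\to b$.

For the other two arrow proportions, we apply Fact~\ref{fact:tools}(2) to $s\to t$. This rule lies in $\Jus(b,a)$, by $y\mapsto y_1y_2$. It lies in $\Jus(d,c)$, by
\[
u\mapsto U,\quad v\mapsto V_m,\quad y\mapsto\dm,\quad\sigma\mapsto\na,\quad\pi\mapsto\ci,\quad f\mapsto\lambda,\quad f_0\mapsto R_m,
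\]
with all other variables going to $\bl$.

Let $e$ be any assignment with $e(s)=d$. By the Power Lemma~\ref{lem:powers}, the factor $\pi^N\sigma\pi^N$ of $s$ is sent to one of two places.

\emph{Case 1: it is sent to the factor $\#^N\$\#^N$ of $V_m$.} Then $e(\pi)=\#$ and $e(\sigma)=\$$. Exactly three letters $\$$ precede this factor in $d$, and exactly three occurrences of $\sigma$ precede $\pi^N\sigma\pi^N$ in $s$. Therefore
\[
e(P)=\bl^M\st\na\lambda\na\dm\na R_mJ\qquad\text{for some }J\in\{\bl,\ci,\na\}^*.
\]
This word contains neither $\#$ nor $\$$. All parameters occur in $P$, so the same is true of each $e(k_i)$. It follows that $e(\pi k_1\cdots\pi k_r\pi)$ is a segment of $T_m$ with exactly $r+1$ occurrences of $\#$.

Now $\theta_j$ contains no $\#$. The row of a pattern containing $\#$ has $r+2$ occurrences of $\#$. The row of a pattern containing $\$$ splits into two segments with at most $r$ occurrences each. So our segment is the row $\rho(\varphi)$ of a pattern $\varphi\in F_m$ containing neither letter, and $e(k_i)=\kappa_i$ for all $i$. If $P_j$ is the shape of $\varphi$, then $e(P_j)$ is an instance of $\varphi$ and a factor of $e(P)$. This contradicts Lemma~\ref{lem:patterns}(2), so Case 1 does not occur.

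\emph{Case 2: it is sent to $\ci^N\na\ci^N$.} Then $e(\sigma)=\na$. There are six occurrences of $\sigma$ in $s$ and six of $\na$ in $d$, so they correspond to each other in order. Hence $e(u)=U$, $e(y)=\dm$, and $e(v)=V_m$, which gives $e(t)=c$. This proves $b\to a\as d\to c$.

Finally, let $e(s)=b$. By Lemma~\ref{lem:powers}(3), we have $e(\pi)=\pi$ and $e(\sigma)=\sigma$. Matching the six occurrences of $\sigma$ gives $e(u)=u$, $e(y)=y_1y_2$, and $e(v)=v$, so $e(t)=a$. This proves $d\to c\as b\to a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set is recursively enumerable by Proposition~\ref{prop:decidable}(1). The words $a$ and $b$ do not depend on $m$, and $c_m$ is computable from $m$. By Propositions~\ref{prop:sound} and~\ref{prop:complete}, the equation $a:b::c_m:x$ is solvable iff $\mathcal C$ halts on $m$.
\end{proof}

\begin{corollary}\label{cor:length}
For the words $a$ and $b$ constructed above, no computable function of $|c|$ bounds the length of a shortest solution of the solvable equations $a:b::c:x$ in $(\Sigma^+,\cdot)$. Moreover, it is undecidable whether such an equation has infinitely many solutions.
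\end{corollary}
\begin{proof}
A computable bound would make solvability decidable, by Proposition~\ref{prop:decidable}(1). The equation $a:b::c_m:x$ has either no solution or infinitely many, as there is one for each ruler.
\end{proof}

\section{Repeated and Multiple Unknowns}

We now allow an arbitrary set $K$ of constants and, following \cite[\S8.1]{Antic22}, equations whose four entries are patterns. A solution is an assignment which turns such an equation into a valid proportion.

\begin{notation}\label{not:pieces}
Suppose that $a:b::c:d$ holds and that $a$ contains every letter of $\Sigma$. By Fact~\ref{fact:tools}(1), there is some $s\to t\in\Jus(a,b)\cap\Jus(c,d)$, witnessed by assignments $e$ and $e'$. The \emph{pieces} are the pairs $(e(z),e'(z))$, where $z$ runs through the symbols of $s$. Their componentwise product is $(a,c)$. In the same way, $t$ writes $(b,d)$ as a product of \emph{parts}. Each part is a piece or a pair $(k,k)$ with $k\in K$.
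\end{notation}

\subsection{One Unknown Occurring Twice}

\begin{theorem}\label{thm:twice}
Let $|\Sigma|=26$. There are words $a,c\in\Sigma^+$ such that, for every $K\subseteq\Sigma^+$, the following problem is undecidable: given $p,p',q,q'\in\Sigma^+$, does
\[
a:pxp'::c:qxq'
\]
have a solution in $(\Sigma^+,\cdot,K)$?
\end{theorem}
\begin{proof}
Matiyasevich \cite{Matiyasevich67} constructed a semigroup $S$ with undecidable word problem which has a set $\Gamma$ of two generators and three defining relations between non-empty words. Take a new letter $\bar\gamma$ for each $\gamma\in\Gamma$, and a new letter $\rho$ for each of the six rules $l\to r$ obtained by orienting a relation. The \emph{tiles} are the $16$ pairs
\[
(\gamma,\bar\gamma),\qquad(\bar\gamma,\gamma),\qquad(l,\rho),\qquad(\rho,r),
\]
listed as $(u_1,v_1),\ldots,(u_{16},v_{16})$. In each tile the two sides differ, and one side is a single letter which occurs on that side of no other tile. Adding $\#$ and $15$ \emph{markers} $\mu_1,\ldots,\mu_{15}$ gives $26$ letters. Let $\mu'$ denote the cyclic successor of a marker $\mu$. Define the terms
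\begin{align*}
s&:=\pi y_1\pi z_1\pi y_2\pi z_2\cdots\pi z_{15}\pi y_{16}\pi,\\
F&:=z_1z_2\cdots z_{15}\;\;y_1z_1\,y_2z_1\cdots y_{16}z_1\;\;\pi\,s\,z_1,
\end{align*}
and assignments $e_1,e_2$ by
\[
(e_1,e_2):\qquad\pi\mapsto(\#,\#),\qquad y_i\mapsto(u_i,v_i),\qquad z_i\mapsto(\mu_i,\mu_i').
\]
Put $a:=e_1(s)$ and $c:=e_2(s)$. We claim that, for $w,w'\in\Gamma^+$, the equation
\begin{equation}\label{equ:twice}
a\;:\;e_1(F)\,w\#x\#\;::\;c\;:\;e_2(F)\,x\#w'\#
\end{equation}
is solvable iff $w=w'$ in $S$. For a given $x$, we denote its second and fourth entries by $b$ and $d$.

($\Leftarrow$) There are non-empty words $w=w_0,w_1,\ldots,w_n=w'$, with $n\geq2$, such that each $(w_i,w_{i+1})$ is a product of tiles. Indeed, an application of a rule takes the two steps $\alpha l\beta,\;\bar\alpha\rho\bar\beta,\;\alpha r\beta$, and we may always begin with $w,\bar w,w$. For $x:=w_1\#\cdots\#w_{n-1}$ we have
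\[
(w\#x\#,\;x\#w'\#)=\prod_{i<n}(w_i,w_{i+1})(\#,\#).
\]
So $b=e_1(t)$ and $d=e_2(t)$ for a term $t$ which begins with $F$, ends with $\pi$, and has the same variables as $s$.

Let $\tau\in\{s,t\}$ and $i\in\{1,2\}$, and suppose that $e(\tau)=e_i(\tau)$. As $\tau$ ends with $\pi$, the word $e(\pi)$ ends with $\#$. Counting the occurrences of $\#$ shows that $e(\pi)$ contains no further $\#$ and that the other variables receive none. Since $e_i(s)$ begins with $\#$, and $e_i(t)$ contains $\#\#$, we get $e(\pi)=\#$ in either case. Every other variable occurs in $\tau$ directly between two occurrences of $\pi$, so $e=e_i$. Fact~\ref{fact:tools}(2), applied to $s\to t$ and $t\to s$, gives all four arrow proportions.

($\Rightarrow$) Let $x$ be a solution. Since $a$ contains all letters, some common justification gives us pieces and parts as in Notation~\ref{not:pieces}. The words $b$ and $d$ begin with $\mu_1\cdots\mu_{15}u_1$ and $\mu_1'\cdots\mu_{15}'v_1$. The sides of the first part begin with different letters, so it is a piece. In $a$ and in $c$ every marker is followed by $\#$, so this piece is $(\mu_1,\mu_1')$. Repeating the argument shows that all $(\mu_i,\mu_i')$ are pieces. Each marker occurs once in $a$ and once in $c$. Hence the other pieces contain no markers, and they subdivide the pairs $(\#u_j\#,\#v_j\#)$.

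Next, for every $j$, the $j$-th marker $\mu$ of $e_1(F)$ and the $j$-th marker $\mu'$ of $e_2(F)$ together form a part. By induction, it suffices to consider the next part containing a marker on either side. It cannot be a pair $(k,k)$, as the first marker of $k$ would be both $\mu$ and $\mu'$. So it is a piece consisting of two markers, as required.

It follows that each tile $(u_i,v_i)$ is a product of parts. One of its sides is a letter and its sides differ, so it is a single piece. This piece lies within some $(\#u_j\#,\#v_j\#)$, and the letter peculiar to the tile forces $j=i$. Thus every piece is a tile, a pair of markers, or $(\#,\#)$. Since $F$ ends with $z_1$, the pair $(w\#x\#,\,x\#w'\#)$ is a product of parts, too.

Consider the monoid generated by $\Gamma\cup\{\#\}$ subject to the relations of $S$. Map $\Sigma^*$ to it by $\gamma,\bar\gamma\mapsto\gamma$, $\rho\mapsto l$, $\mu_i\mapsto\varepsilon$, and $\#\mapsto\#$. The two sides of every part have the same image. Writing the image of $x$ as $x_1\#\cdots\#x_n$ with $x_i\in\Gamma^*$, we obtain
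\[
w\#x_1\#\cdots\#x_n\#=x_1\#\cdots\#x_n\#w'\#.
\]
As $\#$ occurs in no relation, this gives $w=x_1=\cdots=x_n=w'$ in $S$.
\end{proof}

\subsection{Two Letters}

With several unknowns, the alphabet can be reduced to $\{0,1\}$. For binary words, write $u\leq v$ iff $|u|=|v|$ and $v$ has a $1$ in every position where $u$ has one.

\begin{lemma}\label{lem:order}
For every $K\subseteq\{0,1\}^+$, the proportion $001:001u::011:101v$ holds in $(\{0,1\}^+,\cdot,K)$ iff $u\leq v$.
\end{lemma}
\begin{proof}
($\Rightarrow$) The sides of the first part of $(001u,101v)$ begin with different letters, so it is a piece of $(001,011)$. Its second side is $1$, since $10$ is not a factor of $011$. So it is not the first piece, and hence its first side is $0$ rather than $00$ or $001$. The piece $(0,1)$ is not the last piece either. Thus the pieces are $(0,0),(0,1),(1,1)$, which gives $u\leq v$.

($\Leftarrow$) These three pairs yield a common justification $s\to t$ with $s=z_1z_2z_3$ and $t=z_2z_1z_3\cdots$, in which every variable stands for one letter. By length, each of the four words is an instance of its term in only one way. Apply Fact~\ref{fact:tools}(2) to $s\to t$ and $t\to s$.
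\end{proof}

\begin{theorem}\label{thm:binary}
For every $K\subseteq\{0,1\}^+$, it is undecidable whether $001:p::011:q$ has a solution in $(\{0,1\}^+,\cdot,K)$, given patterns $p$ and $q$ with any number of unknowns.
\end{theorem}
\begin{proof}
By the negative solution of Hilbert's tenth problem \cite{Matiyasevich70}, it is undecidable whether a system of equations of the forms $n=1$, $n+n'=n''$, and $n'=n^2$ is solvable in positive integers. By Lemma~\ref{lem:order}, it suffices to translate such a system into a single inequality between patterns.

Put $A:=0001$, $B:=0011$, and $C:=0111$. For every integer unknown $n$, take an unknown $X_n$ and the word equation $X_nA=AX_n$. We may then write $X_n=A^n$, and equations of the first two forms become word equations. For an equation $n'=n^2$, take new unknowns $Y,U,V$. Require that $Y$ commutes with $B$, that $UB$ commutes with $X_nAB$, and that $VA$ commutes with $YA$. Add the inequalities
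\[
X_n\leq Y,\qquad U\leq V,\qquad X_{n'}X_n^3A\leq V.
\]
The words $B$, $A^{n+1}B$, and $B^nA$ are primitive. So the commutations and the first inequality say that
\[
Y=B^n,\qquad UB\in(A^{n+1}B)^+,\qquad VA\in(B^nA)^+.
\]
Then $U\leq V$ says that $|U|=|V|=4(L-1)$ for a common multiple $L$ of $n+1$ and $n+2$, and that no smaller positive number is a common multiple. This means $L=(n+1)(n+2)$. The last inequality says $n'+3n+1=L-1$, that is, $n'=n^2$.

It remains to merge these conditions. Given the word equations, both sides of each inequality $p_j\leq q_j$ lie in $\{A,B\}^+$. Neither $C\leq A$ nor $C\leq B$ holds. So the inequalities are together equivalent to $p_0\leq q_0$, where $p_0:=p_1Cp_2C\cdots$ and $q_0:=q_1Cq_2C\cdots$. The word equations merge into a single one, $E=E'$, by the standard fact that $u0vu1v=u'0v'u'1v'$ iff $u=u'$ and $v=v'$ \cite[Lemma~2.2]{Day18}. Put $G:=E0E1$ and $G':=E'0E'1$, and consider
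\[
GG'p_0\leq G'Gq_0.
\]
The values of $GG'$ and $G'G$ have the same length and the same number of $1$s. So this inequality says that $GG'=G'G$ and $p_0\leq q_0$.

A word $w0w1$ differs from its rotation by half its length in exactly two positions. For a $k$-th power, that number of positions is divisible by $k$, and it is $0$ for $k=2$. Hence the values of $G$ and $G'$ are primitive, and they commute iff $E=E'$.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Analogical Equations}

The closest earlier work is that of Anti\'c. His general solution procedure \cite[\S3]{Antic22} ranges over all elements of the target algebra, and Theorem~\ref{thm:main} shows that in free semigroups of large rank it cannot be replaced by a terminating one. In \cite{Antic24} he studies word and tree proportions and gives algorithms, based on tree automata, for finite algebras. In the factorization model of Stroppa and Yvon \cite{Stroppa06}, every solution has length $|b|+|c|-|a|$, so solvability is decidable there. We are not aware of an earlier undecidability result for analogical equations over words.

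\subsection{Pattern Languages}

Jiang, Salomaa, Salomaa, and Yu \cite{Jiang95} proved that inclusion of pattern languages is undecidable. This was extended to fixed alphabets by Freydenberger and Reidenbach \cite{Freydenberger10}, to boundedly many variables by Bremer and Freydenberger \cite{Bremer12}, and to constant-free non-erasing patterns by Saarela \cite{Saarela20}. From this line of work we take the idea of a single pattern which selects one of several error conditions on a computation, and the idea of comparing counters with a long auxiliary word.

These results do not apply directly to analogical equations. Here the pattern $b$ can have no more variables than there are letters, and no second pattern is available to constrain $x$. The solution must contain a letter which $c$ cannot mention. Most importantly, failing to be an instance of $b$ is only a necessary condition, and one still has to produce a justification which secures maximality in both directions. The table, the letter $\na$, and the rule $s\to t$ serve these purposes.

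\subsection{Word Equations}

The encoding of derivations in Theorem~\ref{thm:twice} is the usual one from reductions of word problems to Post's correspondence problem (see e.g.\ \cite{Matiyasevich05}). The additional step is to force the tiles on every common justification. Theorem~\ref{thm:binary} is in the tradition of undecidable extensions of word equations \cite{Buchi88,Day18}, and defining squares by least common multiples of consecutive numbers is a classical device \cite{Tarski53}.

\section{Future Work}

The alphabet in Theorem~\ref{thm:main} is very large, since we have listed all shapes rather than those actually needed. The method itself needs a letter for each variable of $\hat s$, so small alphabets call for a different argument.

\begin{problem}
Is the solvability of $a:b::c:x$ decidable in $(\{0,1\}^+,\cdot)$?
\end{problem}

All our forcing arguments use that variables stand for non-empty words, and so they do not cover free monoids.

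\begin{problem}
Is the solvability of $a:b::c:x$ decidable in $(\Sigma^*,\cdot)$, with or without constants?
\end{problem}

\section{Conclusion}

In a free semigroup of sufficiently large finite rank without constants, every analogical proportion can be checked, and yet no algorithm decides whether $a:b::c:x$ has a solution, even for fixed $a$ and $b$. Making all words constants restores decidability for these equations. It does not do so over $26$ letters once the unknown may occur twice in context, or over two letters once there are several unknowns. Complete algorithms in the word domain must therefore restrict the algebra, the justifications, or the form of the equations.

\end{document}
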